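\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NC}{\mathcal{N}_C}
\newcommand{\Sd}{S_{\rm dual}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\setlength{\parskip}{4pt}#1\end{minipage}}\end{center}}

\begin{document}

\begin{center}
{\large\bf Conditional Extragradient Algorithms for Variational Inequalities\\ with an Unknown Lyapunov Function}
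\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Bello-Cruz, D\'iaz Mill\'an and Phan proved that conditional extragradient algorithms converge if the operator is continuous and the primal and dual variational inequalities have the same nonempty solution set. Later algorithms require only one dual (Minty) solution. We replace the dual solution by a much weaker hypothesis: the existence of a strictly quasiconvex Lyapunov function, which may be nonsmooth and is not known to the algorithm. For every continuous operator with such a function, an extragradient algorithm with an averaging step converges to a solution. A second algorithm handles upper semicontinuous point-to-set operators when the Lyapunov function has, for instance, a H\"older gradient. With uniform quasiconvexity, both results hold in Hilbert spaces and the convergence is strong. We also prove that no black-box method, even a randomized one, can do without the strictness in the first result or the modulus of smoothness in the second.

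\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$, and let $T:C\rightrightarrows\HH$. We study the variational inequality
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ and } g_*\in T(x_*) \text{ with } \ip{g_*}{x-x_*}\ge0\quad\forall x\in C,
\end{equation}
whose \emph{dual}, or Minty, problem is
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ with } \ip{g}{x-x_*}\ge0\quad\forall x\in C,\ \forall g\in T(x).
\end{equation}
Their solution sets are $S_*$ and $\Sd$. If $\NC$ is the normal cone of $C$, then $x\in S_*$ means $0\in T(x)+\NC(x)$.

For $\HH=\RR^n$, Bello-Cruz, D\'iaz Mill\'an and Phan \cite{BDP} gave six extragradient variants that use normal vectors of $C$. They proved that each one converges to a point of $S_*$ under two assumptions:
\begin{itemize}[leftmargin=0.6in]
\item[\bf(A1)] $T$ is point-to-point and continuous.
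\item[\bf(A2)] $\varnothing\ne S_*\subseteq\Sd$.
\end{itemize}
They left the extension to point-to-set operators for future work. We weaken both assumptions. In place of (A2) we use the following condition, where $\rho\ge0$; the main case is $\rho=0$.
\begin{itemize}[leftmargin=0.6in]
\item[\bf(L$_\rho$)] There is a function $V:\HH\to\RR$, Lipschitz on bounded sets, such that:
\begin{itemize}[leftmargin=0.45in]
\item[(V1)] the set $\{x\in C:V(x)\le c\}$ is bounded for each $c\in\RR$;
\item[(V2)] for each bounded $B\subseteq C$ and $r>0$ there is $\eta>0$ with
\[
V\big(\tfrac12(x+y)\big)\le\max\{V(x),V(y)\}-\eta\quad\text{whenever }x,y\in B,\ \|x-y\|\ge r;
\]
\item[(V3)] for all $z\in C$ and $w\in T(z)+\NC(z)$, the function $t\mapsto V(z+tw)$ is nondecreasing on $[\rho,\infty)$.
\end{itemize}
\end{itemize}
In $\RR^n$, compactness shows that (V2) is just strict quasiconvexity on $C$. One dual solution $x_*$ gives (L$_0$) with $V=\|\cdot-x_*\|^2$. More generally, for continuous $T$ in $\RR^n$, (L$_0$) holds whenever the projected dynamical system \cite{DN}
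\begin{equation}\label{pds}
-\dot\xi(t)\in T(\xi(t))+\NC(\xi(t))
\end{equation}
has a strictly convex Lyapunov function with bounded sublevel sets (Proposition~\ref{p:pds}). This function need not decrease strictly, so periodic orbits are allowed. The set $S_*$ may be disconnected and $\Sd$ may be empty.

For point-to-set operators we use, in place of (A1),
\begin{itemize}[leftmargin=0.6in]
\item[\bf(A1$'$)] $T$ has nonempty convex values and is bounded on bounded sets; if $x^k\to x$, $g^k\in T(x^k)$ and $g^k\rightharpoonup g$, then $g\in T(x)$.
\end{itemize}
In $\RR^n$ this says that $T$ is upper semicontinuous with nonempty compact convex values.

\subsection{Projection Algorithms without Monotonicity}

The extragradient algorithm \cite{Kor} has been carried beyond monotone operators by three main strategies.

\smallskip\noindent({\bf a}) \emph{Fej\'er convergence.} The iterates approach each dual solution, and their accumulation points solve \eqref{prob}; see \cite{Kon,SS,DL,Mal}. To obtain convergence of the whole sequence, one needs an accumulation point in $\Sd$, which is the role of (A2). With $\Sd\ne\varnothing$ alone, the iterates may fail to converge (Example~\ref{ex:circle}). Konnov's combined relaxation methods \cite{Kon} apply this strategy to point-to-set operators as well.

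\smallskip\noindent({\bf b}) \emph{Accumulated halfspaces.} Ye and He \cite{YH} obtained convergence of the whole sequence from (A1) and $\Sd\neq\varnothing$, by projecting onto the intersection of $C$ with all previous separating halfspaces. See \cite{SVN} for related methods in Hilbert spaces. Burachik and D\'iaz Mill\'an \cite{BD} extended the result to locally bounded point-to-set operators that are both outer and inner semicontinuous. Cuts also yield a polynomial-time algorithm for approximate solutions of Lipschitz problems with $\Sd\ne\varnothing$ \cite{AFSZ}.

\smallskip\noindent({\bf c}) \emph{Weak Minty solutions.} Following \cite{DDJ,PLPFC}, one assumes that some $x_*\in S_*$ satisfies
\begin{equation}\label{wm}
\ip{w}{z-x_*}\ge-\rho\|w\|^2\quad\forall z\in C,\ \forall w\in T(z)+\NC(z).
\end{equation}
For $L$-Lipschitz $T$ and $\rho L<1$, Alacaoglu, Kim and Wright \cite{AKW} find a point with residual at most $\eps$ using $\widetilde O(\eps^{-2})$ evaluations.

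\smallskip
All three strategies measure progress in a geometry that is available to the algorithm, usually the Euclidean one. Under (L$_0$) the geometry is unknown. The Euclidean distance to a solution can increase, and the usual halfspaces can exclude every solution (Example~\ref{ex:classes}).

\subsection{Proposed Schemes}

We give two conceptual algorithms. They evaluate $T$, project onto $C$ and form convex combinations; they never evaluate $V$. As in \cite{BDP}, arbitrary bounded normal vectors may be used. The results are as follows.
\begin{enumerate}
\item Under (A1) and (L$_0$), Conceptual Algorithm E converges strongly to a solution, for every choice of its parameters (Theorem~\ref{t:main}). With suitable parameters, the same holds under (L$_\rho$) for $L$-Lipschitz $T$ and $\rho L<1$. If $T$ is Lipschitz and $V$ is strongly convex, the order $\widetilde O(\eps^{-2})$ is retained (Theorem~\ref{t:rate}).
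\item Under (A1$'$) and (L$_0$), Conceptual Algorithm S converges strongly to a solution, provided that $\nabla V$ has a prescribed modulus of continuity (Theorem~\ref{t:set}). For convex-valued operators, this removes both the inner semicontinuity and the dual solution required in \cite{BD}.
\item No black-box method achieves (i) if (V2) is replaced by convexity, and none achieves (ii) for all strongly convex $C^1$ functions $V$ (Theorem~\ref{t:sharp}).
\end{enumerate}
The hypotheses in (i) cover those of \cite{BDP,YH} and, for problem \eqref{prob}, the weak Minty setting of \cite{AKW}. They also cover problems that fail \eqref{wm} for every $\rho$ and every inner product (Example~\ref{ex:ham}).

Two observations drive the proofs. First, by (V3) an implicit step cannot increase $V$, whatever $V$ is. Second, by (V2) averaging two distant points gains a definite amount in $V$. We store earlier points at all scales, and average whenever the iterate moves too far from one of them. This happens finitely often at each scale, which makes the iterates a Cauchy sequence.

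Several ingredients are classical. The link between convex Lyapunov functions and resolvents is known for monotone operators \cite[Chapter~IV]{Bre}. Approximating an implicit step by repeated extragradient corrections is Nemirovski's idea \cite{Nem}, summable errors go back to \cite{Roc}, and the relaxation that reaches $\rho L<1$ is that of \cite{AKW}. The use of midpoints with uniform convexity comes from \cite{Kra}, and averaging with an earlier iterate on a fixed schedule is the Lookahead method \cite{CPSFJ}. Our restarts are the expanding truncations of \cite{Chen}.

Section~\ref{s:prel} discusses (L$_\rho$) and analyzes the averaging step. Sections~\ref{s:E} and~\ref{s:S} treat the two algorithms. Section~\ref{s:ex} contains examples and the impossibility theorem, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:prel}

We write $\BB[x,r]$ for a closed ball, $P_C$ for the projection onto $C$, and $\to$, $\rightharpoonup$ for strong and weak convergence. A weak cluster point is the weak limit of a subsequence. For $x\in C$, $\NC(x):=\{v:\ip{v}{y-x}\le0\ \forall y\in C\}$. The next facts are standard \cite{BC}.

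\begin{fact}\label{f:proj}
The projection $P_C$ is nonexpansive, and the following hold.
\begin{enumerate}
\item Let $x\in C$, $\alpha>0$, $z=P_C(x-\alpha g)$ and $v=(x-z)/\alpha-g$. Then $v\in\NC(z)$, $\|v\|\le\|g\|$ and $\|x-z\|\le\alpha\|g\|$.
\item If $z^k\to z$, $v^k\in\NC(z^k)$ and $v^k\rightharpoonup v$, then $v\in\NC(z)$.
\end{enumerate}
\end{fact}

Under (V2), the sets $\{x\in C:V(x)\le c\}$ are closed and midpoint convex, hence convex. We use this without further mention.

\begin{lemma}\label{l:minty}
Condition \eqref{wm} implies {\rm(L$_\rho$)} with $V=\|\cdot-x_*\|^2$. In particular, each $x_*\in\Sd$ gives {\rm(L$_0$)}.
\end{lemma}
\begin{proof}
(V1) is clear, and (V2) holds with $\eta=r^2/4$ by the parallelogram law. The derivative of $V(z+tw)$ is $2\ip{w}{z-x_*}+2t\|w\|^2$, which is nonnegative for $t\ge\rho$. If $x_*\in\Sd$, the inequality in \eqref{wm} holds with $\rho=0$, because $\ip{v}{z-x_*}\ge0$ for $v\in\NC(z)$.
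\end{proof}

A \emph{trajectory} is an absolutely continuous map $\xi:[0,t_0]\to C$, $t_0>0$, that satisfies \eqref{pds} almost everywhere. Condition (V3) involves all normal vectors and also points outside $C$. The next result shows that, for convex functions, it is enough to look at trajectories.

\begin{proposition}\label{p:pds}
Let $\HH=\RR^n$ and assume {\rm(A1)}. Let $U:\RR^n\to\RR$ be convex, and suppose that its restriction to $C$ is strictly convex with bounded sublevel sets. Suppose that each $x\in C$ is the initial point of a trajectory along which $U\le U(x)$. Then {\rm(L$_0$)} holds with a convex function $V$ that equals $U$ on $C$.
\end{proposition}
\begin{proof}
Fix $z\in C$. For $\lambda>0$, let $z_\lambda$ minimize $U+\frac1{2\lambda}\|\cdot-z\|^2$ over $C$, and set $p_\lambda:=(z-z_\lambda)/\lambda$. Optimality gives
\begin{equation}\label{e:prox}
U(y)\ge U(z_\lambda)+\ip{p_\lambda}{y-z_\lambda}\quad\forall y\in C.
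\end{equation}
For every $q\in\partial U(z)$, taking $y=z$ yields $\lambda\|p_\lambda\|^2\le U(z)-U(z_\lambda)\le\lambda\ip{q}{p_\lambda}$, so $\|p_\lambda\|\le\|q\|$. Hence $z_\lambda\to z$ as $\lambda\to0$, and $(p_\lambda)$ has a cluster point $p(z)$. Passing to the limit in \eqref{e:prox} and using the subdifferential sum rule, we can write
\begin{equation}\label{e:split}
p(z)=q+\nu,\qquad q\in\partial U(z),\quad \nu\in\NC(z),\quad\|\nu\|\le\|p(z)\|+\|q\|\le2\|q\|.
\end{equation}

Let $\xi$ be a trajectory from $z_\lambda$ along which $U\le U(z_\lambda)$. The minimality of $z_\lambda$ forces $\|\xi(t)-z\|\ge\|z_\lambda-z\|$. By \eqref{pds} and $z\in C$,
\[
0\le\tfrac12\|\xi(t)-z\|^2-\tfrac12\|z_\lambda-z\|^2\le\int_0^t\ip{T(\xi(s))}{z-\xi(s)}\,ds.
\]
Dividing by $t$ and letting $t\to0$ gives $\ip{T(z_\lambda)}{p_\lambda}\ge0$. Also $\ip{v}{p_\lambda}\ge0$ for $v\in\NC(z)$, since $z_\lambda\in C$. In the limit,
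\begin{equation}\label{e:sign}
\ip{p(z)}{w}\ge0\quad\forall w\in T(z)+\NC(z).
\end{equation}

Define $V(x):=\sup_{z\in C}\{U(z)+\ip{p(z)}{x-z}\}$, and let $d:=\operatorname{dist}(x,C)$. In the notation of \eqref{e:split}, $\ip{\nu}{x-z}\le\ip{\nu}{x-P_C(x)}\le2d\|q\|$. Therefore
\[
U(z)+\ip{p(z)}{x-z}\le U(z)+\ip{q}{x-z}+2d\|q\|\le\max_{\BB[x,2d]}U.
\]
So $V$ is finite and convex, hence Lipschitz on bounded sets, and $V=U$ on $C$. This gives (V1) and (V2). By \eqref{e:sign}, $V(z+tw)\ge V(z)$ for $t\ge0$, and (V3) follows by convexity.
\end{proof}

The next lemma will identify the limit of both algorithms.

\begin{lemma}\label{l:limit}
Assume {\rm(A1)} or {\rm(A1$'$)}. Let $x^k\in C$, $\alpha_k>0$ and $z^k=P_C(x^k-\alpha_kg^k)\to\ox$. Suppose that $\sum_k\alpha_k=\infty$, that the partial sums of $\sum_k(x^k-z^k)$ are bounded, and that $(g^k)$ is bounded with all its weak cluster points in $T(\ox)+\NC(\ox)$. Then $\ox\in S_*$.
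\end{lemma}
\begin{proof}
The set $T(\ox)$ is convex and weakly compact, so $D:=T(\ox)+\NC(\ox)$ is closed and convex. By Fact~\ref{f:proj}, the sequence $(x^k-z^k)/\alpha_k$ is bounded and its weak cluster points lie in $D+\NC(\ox)=D$. If $0\notin D$, there is a vector $d$ with $\ip{w}{d}\ge2$ for all $w\in D$. Then $\ip{x^k-z^k}{d}\ge\alpha_k$ for all large $k$, contradicting the boundedness of the partial sums.
\end{proof}

\subsection{Averaging with Anchors}

Each of our algorithms computes a trial point $y^k\in C$ from $x^k$, and then obtains $x^{k+1}$ by the following rule. Think of the iterate as having mass $1$, and of the \emph{anchor} $a_j$ as having mass $2^{-j}$.

\algbox{
{\bf Averaging Rule.} Given $x^0\in C$, $R_0>0$, and nondecreasing integers $m_k\ge1$ with $m_k\to\infty$. Initially $a_j^0:=x^0$ for all $j\ge1$. At iteration $k$, apply the first case that fits. Radii and anchors that are not mentioned keep their values.

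{\bf Restart:} If $\|y^k-x^0\|>R_k$, set $R_{k+1}:=2R_k$, $x^{k+1}:=x^0$, and $a_j^{k+1}:=x^0$ for all $j$.

{\bf Merge:} If $\|y^k-a_j^k\|>2^{-j}$ for some $j\le m_k$, take the least such $j$, called the \emph{level} of the merge, and set
\[
x^{k+1}:=\frac{y^k+\sum_{i\ge j}2^{-i}a_i^k}{1+2^{1-j}},\qquad a_i^{k+1}:=x^{k+1}\quad\text{for all }i\ge j.
\]

{\bf Accept:} Otherwise, set $x^{k+1}:=y^k$.
}

By induction, $a_i^k=a_{m_k}^k$ for $i\ge m_k$. Thus a merge is a finite convex combination, and only $m_k$ anchors are stored. The sequence $(m_k)$ may grow arbitrarily slowly.

\begin{proposition}\label{p:avg}
Let $V$ be Lipschitz on bounded sets and satisfy {\rm(V1)} and {\rm(V2)}. Suppose that there are $e_k\ge0$ with $\sum_ke_k<\infty$ and, for each bounded $B\subseteq C$, a constant $c_B\ge0$ such that
\begin{equation}\label{e:D}
V(y^k)\le V(x^k)+c_Be_k\quad\text{whenever }x^k\in B.
\end{equation}
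Then the following hold.
\begin{enumerate}
\item There are finitely many restarts.
\item The sequences $(x^k)$ and $(y^k)$ converge strongly to the same point of $C$.
\item The partial sums of $\sum_k(x^k-y^k)$ are bounded.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The set $B_0:=\{x\in C:V(x)\le V(x^0)+1\}$ is bounded. If there were infinitely many restarts, we could choose $K$ such that iteration $K-1$ is a restart, $B_0\subseteq\BB[x^0,R_K]$, and $c_{B_0}\sum_{i\ge K}e_i\le1$. We claim that, for $k\ge K$, the values of $V$ at $x^k$ and at all $a_j^k$ are at most $V(x^0)+c_{B_0}\sum_{i=K}^{k-1}e_i$. This is clear for $k=K$. If it holds for $k$, then $x^k\in B_0$, and \eqref{e:D} gives
\[
V(y^k)\le V(x^0)+c_{B_0}\sum_{i=K}^{k}e_i.
\]
So $y^k\in B_0$, and iteration $k$ is not a restart. The new points are convex combinations of $y^k$ and the anchors, which proves the claim for $k+1$. Thus no restart occurs from iteration $K$ on, a contradiction.

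(ii): Now let $K$ be the index following the last restart, with $K=0$ if there is none. For $k\ge K$, all of $x^k$, $y^k$, $a_i^k$ lie in $B:=C\cap\BB[x^0,R_K]$. Set $E_k:=c_B\sum_{i\ge k}e_i$.

We first show that each level occurs finitely often. Otherwise, let $j$ be the least level that occurs infinitely often, and take $K'\ge K$ such that no lower level occurs from iteration $K'$ on. For $k\ge K'$, define
\[
\Psi_k:=E_k+\max\Big\{V(x^k),\ \max_{i\ge j}V(a_i^k)\Big\},\qquad
D_k:=\{x\in B:V(x)\le\Psi_k-E_{k+1}\}.
\]
The convex set $D_k$ contains $a_i^k$ for $i\ge j$, and it contains $y^k$ by \eqref{e:D}. Hence it contains $x^{k+1}$ and $a_i^{k+1}$ for $i\ge j$. This means that $\Psi_{k+1}\le\Psi_k$.

Suppose that iteration $k$ is a merge of level $j$, and put
\[
\lambda:=\frac{2^{1-j}}{1+2^{1-j}},\qquad b:=(1-2^{-j})y^k+\sum_{i>j}2^{-i}a_i^k\in D_k.
\]
Then $x^{k+1}$ is the midpoint of $\lambda y^k+(1-\lambda)b$ and $\lambda a_j^k+(1-\lambda)b$. These two points lie in $D_k$, at distance greater than $\lambda2^{-j}$. By (V2), $V(x^{k+1})\le\Psi_k-E_{k+1}-\eta$, with $\eta>0$ independent of $k$. Since $a_i^{k+1}=x^{k+1}$ for all $i\ge j$, we get $\Psi_{k+1}\le\Psi_k-\eta$. Therefore $\Psi_k\to-\infty$, which is impossible because $V$ is bounded on $B$.

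Now fix any $j$. For all large $k$, we have $m_k\ge j$ and no merge of level at most $j$ occurs. So $a_j^k$ is eventually a fixed vector $a_j$, and eventually $\|y^k-a_j\|\le2^{-j}$. Hence $(y^k)$ is a Cauchy sequence in $C$. For $k\ge K$, the distance $\|x^{k+1}-y^k\|$ is zero when $y^k$ is accepted, and is at most $2^{1-j}\operatorname{diam}B$ at a merge of level $j$. Since each level occurs finitely often, $x^{k+1}-y^k\to0$.

(iii): Let $s^k:=x^k+\sum_{j\ge1}2^{-j}a_j^k$. A merge preserves the center of mass of the merged points, so $s^k-s^{k+1}=x^k-y^k$ for $k\ge K$. The sequence $(s^k)$ is bounded.
\end{proof}

\section{Conceptual Algorithm with Linesearch E}\label{s:E}

In this section (A1) holds, and $\sigma>0$, $M\ge0$ and $\delta,\theta\in(0,1)$ are fixed. The linesearch starts from the conditional predictor of \cite[Linesearch B]{BDP}. It then repeats the extragradient correction until the step is nearly implicit.

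\algbox{
{\bf Linesearch E} (Linesearch with repeated corrections)

{\bf Input:} $(x,u,\eps)$, where $x\in C$, $u\in\NC(x)$, $\|u\|\le M$ and $\eps>0$. Set $\alpha\leftarrow\sigma$.

{\bf Predict:} Set $z_0:=P_C\big(x-\alpha(T(x)+\alpha u)\big)$.

{\bf Correct:} For $i=1,2,\ldots$, set $z_i:=P_C\big(x-\alpha T(z_{i-1})\big)$, and:

\quad if $\|T(z_i)-T(z_{i-1})\|\le\eps$, stop;

\quad else if $\alpha\|T(z_i)-T(z_{i-1})\|>\delta\|z_i-z_{i-1}\|$, set $\alpha\leftarrow\theta\alpha$ and return to {\bf Predict}.

{\bf Output:} $(\alpha,z,g):=(\alpha,z_i,T(z_{i-1}))$.
}

\begin{lemma}\label{l:ls}
For each $\ox\in C$ and $\overline\eps>0$ there are $r,\overline\alpha>0$ with the following property. If $\|x-\ox\|\le r$ and $\eps\ge\overline\eps$, then Linesearch E terminates and returns $\alpha\ge\overline\alpha$. In particular, it terminates for every input.
\end{lemma}
\begin{proof}
If neither test applies at index $i$, then
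\begin{equation}\label{e:contr}
\|z_{i+1}-z_i\|\le\alpha\|T(z_i)-T(z_{i-1})\|\le\delta\|z_i-z_{i-1}\|.
\end{equation}
If this happened for every $i$, then $(z_i)$ would converge in $C$, and by continuity the first test would eventually apply. So each value of $\alpha$ takes finitely many corrections.

Choose $r>0$ such that $\|T(y)-T(\ox)\|\le\overline\eps/2$ on $C\cap\BB[\ox,2r]$, and let $G:=\|T(\ox)\|+\overline\eps+\sigma M$. If $\alpha\le r/G$, Fact~\ref{f:proj}(i) gives $z_0\in\BB[x,r]$ and then $z_1\in\BB[x,r]$. In that case the linesearch stops at $i=1$. Take $\overline\alpha:=\min\{\sigma,\theta r/G\}$.
\end{proof}

\begin{lemma}\label{l:lip}
Suppose that $T$ is $L$-Lipschitz, $L>0$. Then the output satisfies $\alpha\ge\alpha_{\min}:=\min\{\sigma,\theta\delta/L\}$, and $\alpha=\sigma$ if $\sigma L\le\delta$. If $x$ ranges over a bounded set and $\eps\le1$, then $z$ stays in a bounded set, and the linesearch uses $O(\log(2/\eps))$ evaluations of $T$ and $P_C$.
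\end{lemma}
\begin{proof}
No $\alpha\le\delta/L$ is ever reduced. This proves the claims on $\alpha$ and bounds the number of values tried. For each such value, Fact~\ref{f:proj}(i) bounds $\|z_0-x\|$ and $\|z_1-z_0\|$ by a constant $c$ that depends only on $\sigma$, $L$, $M$ and a bound for $\|T(x)\|$. By \eqref{e:contr}, $\|z_i-x\|\le c+c/(1-\delta)$ and $\|T(z_i)-T(z_{i-1})\|\le Lc\,\delta^{i-1}$.
\end{proof}

\algbox{
{\bf Conceptual Algorithm E.} Given $\gamma\in(0,1]$.

{\bf Step 0 (Initialization):} Take $x^0\in C$, and set $\tau_0:=0$ and $k\leftarrow0$.

{\bf Step 1 (Linesearch):} Choose $u^k\in\NC(x^k)$ with $\|u^k\|\le M$, and let $\eps_k:=(1+\tau_k)^{-2}$. Let $(\alpha_k,z^k,g^k)$ be the output of Linesearch E for $(x^k,u^k,\eps_k)$. Set
\[
y^k:=(1-\gamma)x^k+\gamma z^k,\qquad\tau_{k+1}:=\tau_k+\alpha_k.
\]

{\bf Step 2 (Averaging):} Obtain $x^{k+1}$ from the Averaging Rule, increase $k$ by one, and repeat from Step 1.
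}

The algorithm is well defined by Lemma~\ref{l:ls}. A restart does not reset $\tau_k$. One may of course stop when $x^k\in S_*$; we analyze the infinite sequence.

By construction, $z^k=P_C(x^k-\alpha_kg^k)$ and $\|g^k-T(z^k)\|\le\eps_k$. By Fact~\ref{f:proj}(i), the computable vector
\begin{equation}\label{e:w}
w^k:=\frac{x^k-z^k}{\alpha_k}-g^k+T(z^k)
\end{equation}
belongs to $T(z^k)+\NC(z^k)$. Define
\[
\hat x^k:=z^k+\alpha_kw^k,\qquad\hat y^k:=z^k+(1-\gamma)\alpha_kw^k,\qquad e_k:=\alpha_k\eps_k.
\]
Since $\hat y^k-y^k=(1-\gamma)(\hat x^k-x^k)$, we have
\begin{equation}\label{e:hat}
\|\hat y^k-y^k\|\le\|\hat x^k-x^k\|\le e_k\le\sigma.
\end{equation}
Moreover, $1+\tau_{k+1}\le(1+\sigma)(1+\tau_k)$, so
\begin{equation}\label{e:sum}
\sum_ke_k\le(1+\sigma)\sum_k\Big(\frac1{1+\tau_k}-\frac1{1+\tau_{k+1}}\Big)\le1+\sigma.
\end{equation}

\subsection{Convergence Analysis of Algorithm E}

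\begin{theorem}\label{t:main}
Assume {\rm(A1)} and {\rm(L$_\rho$)}, and suppose that either
\begin{itemize}
\item[\rm(a)] $\rho=0$, or
\item[\rm(b)] $T$ is $L$-Lipschitz, $\sigma L\le\delta$ and $\rho\le(1-\gamma)\sigma$.
\end{itemize}
Then the sequence $(x^k)$ generated by Conceptual Algorithm E converges strongly to a point of $S_*$.
\end{theorem}
\begin{proof}
We first verify \eqref{e:D}. Let $B\subseteq C$ be bounded and $x^k\in B$.

\smallskip\noindent{\bf Case (a).} Let $\ell$ be a Lipschitz constant of $V$ on $B+\BB[0,\sigma]$. By (V3) and \eqref{e:hat},
\[
V(z^k)\le V(\hat x^k)\le V(x^k)+\ell e_k.
\]
Hence $V(y^k)\le\max\{V(x^k),V(z^k)\}\le V(x^k)+\ell e_k$.

\smallskip\noindent{\bf Case (b).} By Lemma~\ref{l:lip} and \eqref{e:hat}, $\alpha_k=\sigma$, and $x^k,y^k,\hat x^k,\hat y^k$ lie in a bounded set that does not depend on $k$. Let $\ell$ be a Lipschitz constant of $V$ on that set. Since $(1-\gamma)\alpha_k\ge\rho$, (V3) gives
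\[
V(y^k)\le V(\hat y^k)+\ell e_k\le V(\hat x^k)+\ell e_k\le V(x^k)+2\ell e_k.
\]

In view of \eqref{e:sum}, Proposition~\ref{p:avg} applies in both cases. Since $x^k-y^k=\gamma(x^k-z^k)$, the sequences $(x^k)$ and $(z^k)$ converge to the same point $\ox\in C$, and the partial sums of $\sum_k(x^k-z^k)$ are bounded.

Suppose that $\sum_k\alpha_k<\infty$. Then $\inf_k\eps_k>0$, and Lemma~\ref{l:ls} gives $\liminf_k\alpha_k>0$, a contradiction. Hence $\sum_k\alpha_k=\infty$ and $\eps_k\to0$. By continuity, $g^k\to T(\ox)$, and Lemma~\ref{l:limit} yields $\ox\in S_*$.
\end{proof}

Parameters satisfying (b) exist whenever $\rho L<1$: take $\sigma\in(\rho,1/L)$, $\delta\in[\sigma L,1)$ and $0<\gamma\le1-\rho/\sigma$. Lemma~\ref{l:minty} and Proposition~\ref{p:pds} now give the following.

\begin{corollary}
Under {\rm(A1)}, Conceptual Algorithm E converges strongly to a solution in each of these situations:
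\begin{enumerate}
\item $\Sd\neq\varnothing$, which holds in particular under {\rm(A2)};
\item \eqref{wm} holds, together with condition {\rm(b)} of Theorem~\ref{t:main};
\item $\HH=\RR^n$ and \eqref{pds} has a Lyapunov function $U$ as in Proposition~\ref{p:pds}.
\end{enumerate}
\end{corollary}

\subsection{Complexity Analysis of Algorithm E}

By \eqref{e:w}, $\|w^k\|$ bounds the residual $\operatorname{dist}(0,T(z^k)+\NC(z^k))$. The next estimate does not require $V$ to be differentiable.

\begin{theorem}\label{t:rate}
In Theorem~\ref{t:main}, suppose also that $T$ is $L$-Lipschitz and that $V$ is $\mu$-strongly convex. Let $K$ be the index following the last restart ($K=0$ if there is none), and let $\ell$ be a Lipschitz constant of $V$ on $\BB[x^0,R_K+\sigma]$. Then
\begin{equation}\label{e:rate}
\sum_{k\ge K}\|w^k\|^2\le\frac{4\ell\,(R_K+1+\sigma)}{\mu\gamma^2\alpha_{\min}^2}.
\end{equation}
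Consequently, an index with $\|w^k\|\le\eps$ is reached after $O(\eps^{-2}\log(1/\eps))$ evaluations of $T$ and $P_C$, as $\eps\to0$. If $C\subseteq\BB[x^0,R_0]$, then $K=0$.
\end{theorem}
\begin{proof}
Let $k\ge K$. The function $t\mapsto V(z^k+tw^k)$ is $\mu\|w^k\|^2$-strongly convex, and it is nondecreasing for $t\ge(1-\gamma)\alpha_k$. So $V(\hat x^k)-V(\hat y^k)\ge\frac\mu2\gamma^2\alpha_k^2\|w^k\|^2$.

Put $\Phi_k:=V(x^k)+\sum_{j\ge1}2^{-j}V(a_j^k)$. Jensen's inequality for a merge, followed by \eqref{e:hat} and Lemma~\ref{l:lip}, gives
\[
\Phi_{k+1}-\Phi_k\le V(y^k)-V(x^k)\le2\ell e_k-\tfrac\mu2\gamma^2\alpha_{\min}^2\|w^k\|^2.
\]
We have $\Phi_K=2V(x^0)$ and $\Phi_k\ge2V(x^0)-2\ell R_K$. Summing and using \eqref{e:sum} proves \eqref{e:rate}. Finally, $(x^k)$ is bounded and $\eps_k\ge(1+k\sigma)^{-2}$, so iteration $k$ costs $O(\log(k+2))$ evaluations by Lemma~\ref{l:lip}. If $C\subseteq\BB[x^0,R_0]$, the restart test never applies.
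\end{proof}

\section{Conceptual Algorithm for Point-to-Set Operators}\label{s:S}

Under (A1$'$), Linesearch E need not terminate. However, Proposition~\ref{p:avg} tolerates summable increases of $V$, so neither a linesearch nor a separating halfspace is needed. We use instead the conditional subgradient step of \cite{LPS}. Each iteration takes one arbitrary element of $T(x^k)$ and one projection.

\algbox{
{\bf Conceptual Algorithm S.} Given $M\ge0$ and $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$.

{\bf Step 0 (Initialization):} Take $x^0\in C$ and set $k\leftarrow0$.

{\bf Step 1 (Projection):} Choose $u^k\in\NC(x^k)$ with $\|u^k\|\le M$, and any $g^k\in T(x^k)+u^k$. Set $y^k:=P_C(x^k-\alpha_kg^k)$.

{\bf Step 2 (Averaging):} Obtain $x^{k+1}$ from the Averaging Rule, increase $k$ by one, and repeat from Step 1.
}

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. We call $V$ \emph{$\omega$-smooth} if it is Fr\'echet differentiable and, on each bounded set, $\|\nabla V(x)-\nabla V(y)\|\le c\,\omega(\|x-y\|)$ for some constant $c$.

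\begin{theorem}\label{t:set}
Assume {\rm(A1$'$)} and {\rm(L$_0$)} with an $\omega$-smooth $V$, and let $\sum_k\alpha_k\omega(\alpha_k)<\infty$. Then the sequence $(x^k)$ generated by Conceptual Algorithm S converges strongly to a point of $S_*$.
\end{theorem}
\begin{proof}
By (V3), $\ip{\nabla V(z)}{g+v}\ge0$ for all $z\in C$, $g\in T(z)$ and $v\in\NC(z)$. Replacing $v$ by $tv$ and letting $t\to\infty$ shows that also $\ip{\nabla V(z)}{v}\ge0$.

Let $B\subseteq C$ be bounded. There is $G\ge1$ such that $\|g^k\|\le G$ whenever $x^k\in B$. For such $k$, Fact~\ref{f:proj}(i) gives
\[
x^k-y^k=\alpha_k(g^k+v^k),\qquad v^k\in\NC(y^k),\quad\|v^k\|\le G,\quad\|x^k-y^k\|\le\alpha_kG.
\]
Let $c$ be the smoothness constant of $V$ on $B+\BB[0,G]$. By the mean value theorem and the first paragraph, there is $\zeta$ on the segment from $x^k$ to $y^k$ such that
\begin{align*}
V(y^k)-V(x^k)&=-\alpha_k\ip{\nabla V(\zeta)}{g^k+v^k}\\
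&\le\alpha_k\ip{\nabla V(x^k)-\nabla V(\zeta)}{g^k}+\alpha_k\ip{\nabla V(y^k)-\nabla V(\zeta)}{v^k}\\
&\le2cG\alpha_k\,\omega(G\alpha_k)\le2cG^2\alpha_k\,\omega(\alpha_k).
\end{align*}
The last step uses the concavity of $\omega$. Thus \eqref{e:D} holds with $e_k=\alpha_k\omega(\alpha_k)$.

By Proposition~\ref{p:avg}, $(x^k)$ and $(y^k)$ converge to some $\ox\in C$, and $\sum_k(x^k-y^k)$ has bounded partial sums. By (A1$'$) and Fact~\ref{f:proj}(ii), $(g^k)$ is bounded and its weak cluster points lie in $T(\ox)+\NC(\ox)$. Apply Lemma~\ref{l:limit} with $z^k=y^k$.
\end{proof}

Taking $\omega(t)=t^{a}$ with $a\in(0,1]$, and using Lemma~\ref{l:minty}, we obtain the following.

\begin{corollary}
Assume {\rm(A1$'$)} and let $\alpha_k=1/(k+1)$. Conceptual Algorithm S converges strongly to a solution if $\Sd\ne\varnothing$. More generally, it does so if {\rm(L$_0$)} holds with $\nabla V$ H\"older continuous on bounded sets, whatever the exponent.
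\end{corollary}

Convexity of the values, which \cite{BD} does not assume, cannot be omitted once inner semicontinuity is dropped. On $C=\RR$, the sign operator with $T(0)=\{-1,1\}$ has closed graph and $0\in\Sd$, but $S_*=\varnothing$.

\section{Examples}\label{s:ex}

Let $J(x_1,x_2):=(-x_2,x_1)$. The first example shows that the Fej\'er variants of \cite{BDP} must be modified, even when a dual solution exists.

\begin{example}\label{ex:circle}
Let $C=\RR^2$ and $T(x)=\max\{\|x\|-1,0\}\,Jx$. Then $0\in\Sd$, and $S_*$ is the closed unit disc. For $\|x^k\|>1$, each of Variants B.1, B.2, F.1 and F.2 of \cite{BDP} computes a point $z=x^k-\lambda_kT(x^k)$, where $0<\lambda_k\le\lambda$ for a fixed $\lambda$. It then projects $x^k$ onto $\{y:\ip{T(z)}{y-z}\le0\}$. This halfspace does not contain $x^k$, and its boundary is the line $\RR z$.

Put $d_k:=\|x^k\|-1$. The iterate turns clockwise through the angle $\vartheta_k=\arctan(\lambda_kd_k)$, and $\|x^{k+1}\|=\|x^k\|\cos\vartheta_k$. Start with $0<d_0\le\min\{1,1/(2\lambda^2)\}$. By induction,
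\[
0<d_k-d_{k+1}\le\vartheta_k^2\le\lambda\vartheta_kd_k\le d_k/2.
\]
If $\sum_k\vartheta_k<\infty$, then $d_k\ge d_0\prod_i(1-\lambda\vartheta_i)>0$ for all $k$. Otherwise, the iterates wind around the disc infinitely often. In neither case do they converge to a solution.
\end{example}

\begin{example}\label{ex:classes}
Condition (L$_0$) holds for the following problems in $\RR^n$.
\begin{enumerate}
\item $C=\RR^n$ and $T(x)=A(x-x_*)$, with $\sup_{t\ge0}\|e^{-tA}\|<\infty$. A stable linear system has a positive definite quadratic Lyapunov function. In contrast, $\Sd\ne\varnothing$ forces $A$ to be monotone, as one sees by letting $\|x\|\to\infty$ in \eqref{dual}. If $A$ is invertible and $\ip{A(z-x_*)}{z-x_*}<0$, the halfspace $\{y:\ip{T(z)}{y-z}\le0\}$ misses the only solution.
\item $T=\operatorname{Id}-F$, where $F:C\to C$ is continuous and $|F(x)-x_*|\le|x-x_*|$ on $C$, for some point $x_*$ and some strictly convex norm $|\cdot|$. Here $F$ maps each sublevel set in $C$ of $U=|\cdot-x_*|^2$ into itself. Nagumo's viability theorem therefore provides the trajectories required in Proposition~\ref{p:pds}.
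\item $C=\RR^n$ and $T(x)=A(x)\nabla h(x)$, where $h$ is $C^1$, strictly convex and coercive, and the matrices $A(x)$ depend continuously on $x$ and have positive semidefinite symmetric part. Take $V=h$. This includes Hamiltonian fields, with or without dissipation.
\end{enumerate}
\end{example}

\begin{example}\label{ex:ham}
In (iii), take $h(x)=x_1^4+x_2^4$ and $T=(h-1)J\nabla h$. Then $S_*=\{0\}\cup\Gamma$, where $\Gamma:=\{h=1\}$, and Theorem~\ref{t:main}(a) applies. Suppose that
\[
\ip{T(x)}{Q(x-x_*)}\ge-\rho\|T(x)\|^2\quad\forall x\in\RR^2
\]
for some $x_*$, some $\rho\ge0$ and some symmetric positive definite $Q$. Divide by $|h(x)-1|$ and approach $\Gamma$ from each side. This gives $\ip{J\nabla h(x)}{Q(x-x_*)}=0$ on $\Gamma$. Since $J\nabla h$ is a nonzero tangent to $\Gamma$, the form $\ip{x-x_*}{Q(x-x_*)}$ is constant on $\Gamma$. Then $\Gamma$ is an ellipse, which is false because its curvature vanishes at $(1,0)$. So there is no dual or weak Minty solution for any inner product.
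\end{example}

\subsection{Sharpness of the Assumptions}

Fix $C=[0,1]^2$. A \emph{black-box method} produces queries $q^k\in C$ and outputs $x^k\in\RR^2$, for $k\ge0$. Both are arbitrary measurable functions of a random seed and of $T(q^0),\ldots,T(q^{k-1})$. Our two algorithms are black-box methods.

The proof below is a resisting-oracle argument in the sense of \cite{NY}. It is known that an exact fixed point cannot be approximated with a bounded expected number of queries \cite[Theorem~2]{CLY}. Here the method may run forever and is only asked to converge.

\begin{theorem}\label{t:sharp}
For every black-box method, each of the following two classes contains an operator for which the outputs converge to a point of $S_*$ with probability at most $3/4$:
\begin{enumerate}
\item operators satisfying {\rm(A1)} for which {\rm(V1)} and {\rm(V3)}, with $\rho=0$, hold for a convex quadratic $V$ whose set of minimizers over $C$ is exactly $S_*$;
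\item operators satisfying {\rm(A1$'$)} and {\rm(L$_0$)} with a strongly convex $V$ of class $C^1$.
\end{enumerate}
In particular, every deterministic method fails on some member of each class.
\end{theorem}
\begin{proof}
Let $\beta:=1/2$ for (i) and $\beta:=1$ for (ii). We construct intervals $I_k=[l_k,r_k]$ and nondecreasing integers $n_k$, with $I_0=[0,1]$, $n_0=0$, $I_{k+1}\subset\operatorname{int}I_k$ and $0<|I_{k+1}|\le|I_k|/2$. The intervals shrink to a point $s_*\in(0,1)$. Define $f$ and $\psi$ on $[0,1]\setminus\{s_*\}$ by
\[
-f(l_k)=f(r_k)=\beta^k,\qquad\psi(l_k)=\psi(r_k)=(-1/2)^{n_k},
\]
with affine interpolation on $[l_k,l_{k+1}]$ and $[r_{k+1},r_k]$. Setting $\psi(s_*):=\lim_k(-1/2)^{n_k}$ makes $\psi$ continuous. Let
\[
T(s,t):=(f(s),\psi(s))\ \text{ for }s\ne s_*,\qquad
T(s_*,t):=\begin{cases}(0,\psi(s_*))&\text{for (i)},\\ [-1,1]\times\{\psi(s_*)\}&\text{for (ii)}.\end{cases}
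\]
Then $T$ satisfies (A1) or (A1$'$), respectively. Since $(s-s_*)f(s)>0$ for $s\neq s_*$, every solution has first coordinate $s_*$.

Suppose that $I_0,\ldots,I_k$ and $n_0,\ldots,n_k$ have been chosen. They determine $T(s,t)$ for $s\notin I_k$. Let $\Omega_k$ be the event that $q_1^i\notin I_{i+1}$ for all $i<k$, where subscripts denote coordinates. This event, and the values of $q^k$ and $x^k$ on it, do not depend on later choices. Among $12\cdot2^{k+1}$ disjoint closed subintervals of $\operatorname{int}I_k$ of equal positive length, choose $I_{k+1}$ with
\[
\PP\big(\Omega_k\cap\{q_1^k\in I_{k+1}\}\big)\le\frac1{12\cdot2^{k+1}}.
\]
This ensures that $\PP(\Omega_k)\ge11/12$ for all $k$. Let $c_k\in\{0,1\}$ be the parity of $n_k$. Set $n_{k+1}:=n_k+1$ if
\begin{equation}\label{e:switch}
\PP\big(\Omega_k\cap\{|x_2^k-c_k|\le1/4\}\big)\ge2/3,
\end{equation}
and $n_{k+1}:=n_k$ otherwise. This completes the construction.

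Each $V$ below is a sum of convex $C^1$ functions of $s$ and of $t$, each having a minimizer in $[0,1]$. Hence $\ip{\nabla V(z)}{v}\ge0$ for $v\in\NC(z)$. To prove (V3), it then suffices to check that $\ip{\nabla V(z)}{g}\ge0$ for $g\in T(z)$. Condition (V1) is automatic.

\smallskip\noindent{\bf Case 1:} $n_k$ is constant for $k\ge K$. Put $c:=c_K$. On $I_K$, the function $\psi$ is a constant, positive if $c=0$ and negative if $c=1$. So $S_*=\{(s_*,c)\}$. Since \eqref{e:switch} fails for $k\ge K$, Fatou's lemma gives
\[
\PP\big(x^k\to(s_*,c)\big)\le\liminf_k\PP\big(|x_2^k-c|\le1/4\big)\le\tfrac23+\tfrac1{12}=\tfrac34.
\]
Take $V(s,t):=\Lambda(s-s_*)^2+(t-c)^2$ with $\Lambda>0$. For $g\in T(s,t)$,
\[
\tfrac12\ip{\nabla V(s,t)}{g}=\Lambda(s-s_*)g_1+(t-c)\psi(s).
\]
For $s\in I_K$, both terms are nonnegative. For $s\notin I_K$, the product $(s-s_*)g_1$ is bounded below by a positive constant, and $|(t-c)\psi(s)|\le1$. So for large $\Lambda$, this $V$ has the properties required in (i) and in (ii).

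\smallskip\noindent{\bf Case 2:} $n_k\to\infty$. Then \eqref{e:switch} holds infinitely often with $c_k=0$, and infinitely often with $c_k=1$. By Fatou's lemma, the probability that $(x_2^k)$ has a limit in $[1/2,\infty)$ is at most $\liminf_k\PP(x_2^k>1/4)\le1/3$. The same bound holds for a limit in $(-\infty,1/2]$. So $(x^k)$ converges with probability at most $2/3$.

Here $\psi(s_*)=0$ and $S_*=\{s_*\}\times[0,1]$. For (i), take $V(s,t):=(s-s_*)^2$. For (ii), let
\[
\kappa(r):=\max\{|\psi(s)|:s\in[0,1],\ |s-s_*|\le r\}.
\]
This function is continuous and nondecreasing, and $\kappa(0)=0$. Hence
\[
V(s,t):=\tfrac12(s-s_*)^2+\int_0^{|s-s_*|}\kappa(r)\,dr+\tfrac12t^2
\]
is strongly convex and $C^1$. Since $f(s)=\operatorname{sign}(s-s_*)$, every $g\in T(s,t)$ satisfies
\[
\ip{\nabla V(s,t)}{g}=|s-s_*|+\kappa(|s-s_*|)+t\psi(s)\ge0.\qedhere
\]
\end{proof}

Part (i) shows in particular that (A2) cannot be weakened to $S_*\ne\varnothing$ for any black-box method, even on a compact set in the plane.

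\section{Conclusion}\label{s:con}

A projection algorithm does not need a dual solution in order to converge. For continuous operators it is enough that some strictly quasiconvex Lyapunov function exists, in the sense of (L$_0$). For point-to-set operators one needs in addition a modulus of continuity for its gradient. Theorem~\ref{t:sharp} shows that neither the strictness nor the modulus can simply be dropped.

The results have limits. Variants B.3 and F.3 of \cite{BDP} converge under (A2) to the solution nearest to $x^0$; we make no such claim, and in our setting $S_*$ need not be convex. Normal vectors are permitted, but we do not show that they accelerate the algorithms. Finally, the number of stored anchors tends to infinity, although as slowly as desired. We do not know whether a fixed number of anchors can suffice.

\end{document}
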